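# Training Data Reconstruction in General Metric Spaces: A Cubic Law and Converses to Fano and Le Cam

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary who knows all training records but one reruns an $\epsilon$-metric differentially private learner and tries to locate the missing record within distance $\beta$. Mukherjee and Lokam proposed that about $d/(\epsilon\beta)^2$ queries are needed in a space of local entropy $d$. We show that *the worst-case law is cubic*. On certain flat tori every learner withstands $\Omega(d^3/(\epsilon\beta)^2)$ queries whenever $\epsilon\beta\lesssim d$. An attack matches this bound on every space of doubling dimension $d$, up to a factor $\ln d$ that disappears with a public random seed. We also prove converses to the two testing reductions used for such lower bounds. On every finite metric space, a single-query formula gives the complexity of exact reconstruction up to a doubly logarithmic factor, and up to constants at high privacy. For every learner on a doubling space, *reconstructing the whole record is no harder than inferring its hardest binary attribute*, up to factors $O(\ln d)$ in queries and accuracy.

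## 1 Introduction

Metric differential privacy protects a record by making nearby records hard to tell apart. It is attractive because it applies to any data that comes with a distance, including strings, rankings and locations on a road network. To interpret the guarantee, one would like to know how much access an adversary needs before the record can be recovered.

Mukherjee and Lokam (2023) made this question precise. Their adversary draws independent outputs of a learner, and its cost is the number of draws. For locally compact metric spaces they stated a lower bound of order $\tilde d/(\epsilon\beta)^2$, where $\tilde d$ is the packing entropy of the unit ball. They described the bound as optimal up to logarithms.

Their lower bound, however, rescales a packing, and their attack averages the outputs. Both steps need a vector space. A general metric space may have no coordinates that a private learner can reveal, and an adversary has nothing to average. We therefore ask: *how many queries does reconstruction take when the data has a distance and no other structure, and do reductions from hypothesis testing always find the answer?*

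### 1.1 Contributions

**Reconstruction Attacks on Doubling Spaces.** We determine the largest number of safe queries that a space of given dimension can offer.

**Theorem 1 (Cubic Law, Informal).** *Over spaces of doubling dimension $d$, bounded or not, the largest query complexity is $\tilde\Theta(d^3/(\epsilon\beta)^2)$ when $\epsilon\beta\le cd$. It equals $1$ when $\epsilon\beta\ge Cd$.*

Without the doubling assumption the transition can be infinite. On one graph of maximum degree four, a single query recovers the target when $\epsilon$ is large, while no finite number of queries guarantees any finite error when $\epsilon$ is small.

**Reconstruction Attacks on a Given Space.** Dimension alone does not determine the complexity. For exact reconstruction we identify a quantity that does.

**Theorem 2 (Converse to Fano, Informal).** *On every finite metric space $\mathcal Z$, Fano's inequality applied to a random packing is tight for exact reconstruction up to a factor $O(\ln\ln|\mathcal Z|)$. For small $\epsilon$ the complexity is $\Theta(\kappa/\epsilon^2)$, where $\kappa$ is an explicit ratio of entropy to Lipschitz variance.*

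**Reconstruction Attacks on a Given Learner.** One might expect a record to be much harder to recover than any single bit about it. We show that the gap is at most logarithmic in the dimension.

**Theorem 3 (Converse to Le Cam, Informal).** *Suppose that $n$ queries to a learner distinguish any two sets of targets lying more than $\beta$ apart. Then $O(n\ln d)$ queries reconstruct the target within distance $O(\beta\ln d)$.*

## 2 Notation and Preliminaries

Throughout, $(\mathcal Z,\rho)$ is a separable metric space and $B(z,r)$ is a closed ball. The letters $c,C$, and the constants hidden by asymptotic notation, are positive and universal. An *$s$-net* is a maximal set with pairwise distances greater than $s$, so every point lies within $s$ of it.

**Definition 4 (Doubling Dimension).** The space has doubling dimension at most $d$ if no ball $B(z,r)$ contains more than $e^d$ points with pairwise distances at least $r/2$.

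We always take $d\ge2$. For a normed space, the definition agrees with the parameter $\tilde d$ above. Every $s$-net $\mathcal N$ satisfies

$$|\mathcal N\cap B(z,R)|\le(4R/s)^{2d}\qquad(R\ge s).\tag{1}$$

Indeed, halving the radius $k=\lceil\log_2(2R/s)\rceil$ times covers the ball by at most $e^{kd}$ balls, each containing at most one net point.

The other training records are fixed and known. We therefore identify a learner $\mathcal M$ with its family of output laws $(P_z)_{z\in\mathcal Z}$, indexed by the target.

**Definition 5 (Metric Differential Privacy; Chatzikokolakis et al., 2013).** For $\epsilon>0$, the learner is $\epsilon$-mDP if $P_z(T)\le e^{\epsilon\rho(z,z')}P_{z'}(T)$ for all $z,z'$ and all measurable $T$.

## 3 Data Reconstruction as a Game

**Learner.** A target $z$ is chosen. Each query returns an independent sample $h_i\sim P_z$.

**Adversary.** Knowing $\mathcal M$ and $h_1,\dots,h_n$, the adversary outputs a point $\hat z\in\mathcal Z$.

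Let $n(\mathcal M,\beta)$ be the least $n\ge1$ for which some adversary achieves $\mathbb P[\rho(\hat z,z)\le\beta]\ge0.9$ for every target. Set

$$n(\mathcal Z,\epsilon,\beta)=\min_{\mathcal M\ \epsilon\text{-mDP}}n(\mathcal M,\beta).$$

With fewer queries, privacy alone rules out such an attack. The minimax squared error $\mathcal V(\mathcal M,n)$ studied by Mukherjee and Lokam is then at least $\beta^2/10$.

We also consider a *seeded* game. Here an $\epsilon$-mDP learner is drawn once, independently of the target, and disclosed to the adversary. The success probability includes this draw. The resulting complexity satisfies $n^{\rm seed}(\mathcal Z,\epsilon,\beta)\le n(\mathcal Z,\epsilon,\beta)$.

## 4 Data Reconstruction Attacks on Doubling Spaces

We begin with the lower bound. The results of this section are proved in Appendix B.

**Theorem 6 (Lower Bound on Flat Tori).** *For every integer $m\ge2$ and every $\beta>0$ there is a flat torus $\mathcal Z=\mathbb R^m/\Lambda$, of doubling dimension at most $m\ln5$, such that*

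$$n^{\rm seed}(\mathcal Z,\epsilon,\beta)\ge\frac{m^3}{900\,\epsilon^2\beta^2}\qquad\text{whenever }\epsilon\beta\le\frac m{21}.$$

No space of comparable dimension is substantially harder.

**Theorem 7 (Upper Bound on Every Doubling Space).** *Let $\mathcal Z$ have doubling dimension at most $d$. If $\epsilon\beta\ge80d$, then $n(\mathcal Z,\epsilon,\beta)=1$. Otherwise,*

$$n^{\rm seed}(\mathcal Z,\epsilon,\beta)\le\frac{Cd^3}{\epsilon^2\beta^2},\qquad n(\mathcal Z,\epsilon,\beta)\le\frac{Cd^3\ln d}{\epsilon^2\beta^2}.$$

**An Abrupt Transition.** The torus needs $\Omega(m)$ queries at $\epsilon\beta=m/21$ and one query at $\epsilon\beta=130m$. Reducing the privacy parameter by a constant factor can thus increase the number of safe queries by a factor proportional to the dimension.

### 4.1 Comparison to Prior Work

**The Linear Law.** Theorem 2 of Mukherjee and Lokam (2023) asserts that the linear bound is nearly optimal. Their upper bound adds noise of density proportional to $e^{-\epsilon\|x\|_2}$ in $\mathbb R^m$ and bounds its second moment by $O(m\ln^2m/\epsilon^2)$. The norm of this noise is Gamma distributed, and its second moment is in fact $m(m+1)/\epsilon^2$. Averaging therefore takes order $m^2/(\epsilon\beta)^2$ queries. When $\epsilon\beta\le c\sqrt m$ no learner does better, by Lemma 13 with the prior $N(0,e^3\beta^2I/m)$ and the Gaussian Poincaré inequality.

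**Global Geometry.** Our torus is locally isometric to $\mathbb R^m$, yet it costs another factor $m$. A lower bound confined to a single Euclidean chart cannot detect this factor.

### 4.2 Data Reconstruction Attacks on Unbounded Graphs

Local compactness does not even ensure that reconstruction is possible.

**Theorem 8 (One Query or Infinitely Many).** *There are $\epsilon_0>0$ and a connected graph $\mathcal Z$ of maximum degree four, with its shortest-path metric, such that for every finite $\beta\ge0$,*

$$n(\mathcal Z,\epsilon,\beta)=1\ \text{ if }\epsilon\ge8,\qquad n^{\rm seed}(\mathcal Z,\epsilon,\beta)=\infty\ \text{ if }\epsilon\le\epsilon_0.$$

## 5 Converses to the Testing Reductions

### 5.1 Data Reconstruction Attacks on a Given Space

Let $\mathcal Z$ be finite, with diameter greater than $2\beta$. A *lineup* is a nonempty subset whose pairwise distances exceed $2\beta$. Let $n^{\rm id}(\mathcal Z,\epsilon,\beta)$ be the least $n$ for which a single $\epsilon$-mDP learner has the following property: given any lineup containing the target, an adversary can identify the target from $n$ queries with probability at least $0.9$. Adversaries with candidate lists were studied by Hayes et al. (2023).

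We always have $n^{\rm id}\le n$. Equality holds for *exact reconstruction*, that is, when $2\beta$ is smaller than the minimum distance in $\mathcal Z$.

For $X$ uniform on a lineup $S$ and $h\sim P_X$, write $I_S(\mathcal M)=I(X;h)$ and $\operatorname{Var}_Sf=\operatorname{Var}f(X)$. Define

$$\Phi=\sup_Q\frac{\mathbb E_{S\sim Q}\ln|S|}{\sup_{\mathcal M\ \epsilon\text{-mDP}}\mathbb E_{S\sim Q}\,I_S(\mathcal M)},\qquad
\kappa=\sup_Q\frac{\mathbb E_{S\sim Q}\ln|S|}{\sup_{f\ 1\text{-Lipschitz}}\mathbb E_{S\sim Q}\operatorname{Var}_Sf}.$$

Here $Q$ ranges over distributions on lineups that are not concentrated on singletons. The quantity $\Phi$ involves only one query, and $\kappa$ involves only the metric and $\beta$. The next result is proved in Appendix C.

**Theorem 9 (Converse to Fano).** *For every $\epsilon>0$,*

$$0.4\,\Phi\le n^{\rm id}(\mathcal Z,\epsilon,\beta)\le C\,\Phi\,\ln(2+\ln|\mathcal Z|).$$

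*If $\epsilon\operatorname{diam}(\mathcal Z)\le1$, then $n^{\rm id}(\mathcal Z,\epsilon,\beta)=\Theta(\kappa/\epsilon^2)$.*

**The Lineup Must Be Random.** On a fixed lineup, any assignment of the values $\pm\beta$ extends to a 1-Lipschitz function. A fixed lineup therefore contributes only $O(\ln|S|/\beta^2)$ to $\kappa$.

In contrast, take a cubic expander on $e^d$ vertices and let $\beta=cd$. Partition it greedily into at most $e^{d/2}$ lineups, and let $S$ be the part containing a uniform vertex. Then $\mathbb E\ln|S|\ge d/2$, while every 1-Lipschitz function has variance $O(1)$. Hence $\kappa=\Omega(d^3/\beta^2)$.

### 5.2 Data Reconstruction Attacks on a Given Learner

For a fixed learner, lineups can greatly underestimate the cost of approximate reconstruction. Let $\mathcal Z=\{o\}\cup\{\pm1\}^K$, where distinct sign vectors are at distance $\beta=1/4$ from each other and at distance $1$ from $o$. Let $\epsilon\le1$. The learner outputs a uniform index $i$ and a sign, whose mean is $\epsilon z_i/16$ for a sign vector $z$ and zero for $o$.

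Every lineup has at most two points and is resolved by $O(\epsilon^{-2})$ queries. Reconstruction, however, solves a uniformity testing problem that needs $\Omega(\sqrt K/\epsilon^2)$ queries (Paninski, 2008).

The obstacle here is a test between two *sets*. We show that, up to logarithms, such tests are the only obstacle. Let $n^{\rm bit}(\mathcal M,\beta)$ be the least $n\ge1$ with the following property. Whenever $S_+,S_-\subseteq\mathcal Z$ are at distance greater than $\beta$, some $n$-query test determines which set contains the target, with probability at least $0.9$ for every target in $S_+\cup S_-$.

**Theorem 10 (Converse to Le Cam).** *Let $\mathcal Z$ have doubling dimension at most $d$. For every mDP learner $\mathcal M$ and every $\beta>0$,*

$$n^{\rm bit}(\mathcal M,2\beta)\le n(\mathcal M,\beta),\qquad
n(\mathcal M,\,C\beta\ln d)\le C\ln d\cdot n^{\rm bit}(\mathcal M,\beta).$$

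The proof is in Appendix D. The constants depend on neither $\epsilon$ nor the diameter, which may be infinite. Privacy is used only to obtain a common dominating measure, so the theorem holds for every dominated statistical model. On an arbitrary finite space, both losses are $O(\ln(2+\ln|\mathcal Z|))$.

**Limitations.** We do not know whether the logarithms in Theorems 7, 9 and 10 are necessary. We also have no single-query formula for approximate reconstruction without a lineup. Our attacks need not be computationally efficient.

## 6 Proof Sketch

### 6.1 The Cubic Law

For each output of a private learner, the log-likelihood is an $\epsilon$-Lipschitz function of the target. Under a prior with spectral gap $\lambda\ge2\epsilon^2$, a query thus reveals $O(\epsilon^2/\lambda)$ nats. A suitable torus has $\lambda\approx d^2/\beta^2$, and reconstruction on it requires about $d$ nats.

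For the upper bound, we partition the space into cells of diameter $\beta$, so that the target is typically about $\beta/d$ away from all other cells. The learner may then reveal a random sign attached to the target's cell, with bias about $\epsilon\beta/d$. Identifying one of $e^{O(d)}$ nearby cells takes about $d\cdot(d/\epsilon\beta)^2$ queries.

### 6.2 The Converses

For Theorem 9, minimax duality gives one learner that is informative about every lineup. It is then informative about every posterior, so the conditional entropy falls geometrically.

For Theorem 10, the adversary maintains weights on candidate locations. Let $e^{-a_j}$ be the weight within distance $(j+1)\beta$ of the target. We draw a random codebook, assign signs to its codewords, and test the positive neighborhoods against the negative ones. Averaging these tests gives a reweighting that lowers $a_j$ by a constant fraction of $a_{j+1}$. At an index minimizing $2^ja_j$ we have $a_{j+1}\ge a_j/2$, so this minimum falls geometrically.

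## References

- B. Balle, G. Cherubin, J. Hayes. Reconstructing training data with informed adversaries. *IEEE S&P*, 2022.
- L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.
- M. Cairney-Leeming, S. Bombari, M. Mondelli. A sharp transition in data reconstruction under differential privacy. arXiv:2609.37344, 2026.
- G. Călinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. *SODA*, 2001.
- J. W. S. Cassels. *An Introduction to the Geometry of Numbers*. Springer, 1959.
- K. Chatzikokolakis, M. Andrés, N. Bordenabe, C. Palamidessi. Broadening the scope of differential privacy using metrics. *PETS*, 2013.
- D. Donoho, R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.
- A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.
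- O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.
- M. Gromov, V. Milman. A topological application of the isoperimetric inequality. *Amer. J. Math.*, 1983.
- C. Guo, B. Karrer, K. Chaudhuri, L. van der Maaten. Bounding training data reconstruction in private (deep) learning. *ICML*, 2022.
- A. Gupta, R. Krauthgamer, J. Lee. Bounded geometries, fractals, and low-distortion embeddings. *FOCS*, 2003.
- J. Hayes, S. Mahloujifar, B. Balle. Bounding training data reconstruction in DP-SGD. *NeurIPS*, 2023.
- S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bull. AMS*, 2006.
- S. Khot, A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 2006.
- L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1973.
- A. Levi, Y. Dagan. A theoretical reduction from membership inference to reconstruction attacks against learners. arXiv:2611.11680, 2026.
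- N. Linial, E. London, Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 1995.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- S. Moran, E. Nesterova. Reconstruction and secrecy under approximate distance queries. arXiv:2511.06461, 2025.
- P. Mukherjee, S. Lokam. On the query complexity of training data reconstruction in private learning. arXiv:2303.16372, 2023.
- L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*, 2008.
- S. Rao. Small distortion and volume preserving embeddings for planar and Euclidean metrics. *SoCG*, 1999.
- P. Seymour. Packing directed circuits fractionally. *Combinatorica*, 1995.
- C. Zhang, A. Campbell, A. Scaglione, S. Peisert. Reconstruction limits for repeated differentially private aggregates: a Cramér–Rao perspective on query geometry. arXiv:2606.19275, 2026.

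## Appendix A. Technical Lemmas

**Lemma 11 (Minimax Theorem).** *For a nonempty bounded convex set $D\subset\mathbb R^k$,*

$$\sup_{v\in D}\min_iv_i=\min_q\sup_{v\in D}\sum_iq_iv_i,$$

*where $q$ ranges over probability vectors.*

This is von Neumann's theorem applied to the closure of $D$.

**Lemma 12 (Lipschitz Densities).** *Fix $z_0\in\mathcal Z$. An $\epsilon$-mDP learner has densities $p_z=dP_z/dP_{z_0}$, with $p_{z_0}=1$, such that $z\mapsto\ln p_z(h)$ is $\epsilon$-Lipschitz for every $h$.*

*Proof.* On a countable dense set containing $z_0$, the Lipschitz inequalities hold outside a single null set of outputs. Set the densities to $1$ on that null set, and extend in $z$ by continuity. If $z_k\to z$, then $p_{z_k}$ and $P_{z_k}$ are within factors $e^{\pm\epsilon\rho(z_k,z)}$ of $p_z$ and $P_z$ respectively. Hence $p_z$ is a density of $P_z$. ∎

**Lemma 13 (A Spectral Gap Limits Reconstruction).** *Let $\epsilon^2\le\lambda/2$ and $a>0$. Suppose that a prior $\mu$ gives mass at most $e^{-a}$ to every ball of radius $\beta$, and that*

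$$\operatorname{Var}_\mu(e^f)\le\frac{\epsilon^2}{\lambda}\,\mathbb E_\mu e^{2f}<\infty\quad\text{for every $\epsilon$-Lipschitz }f.\tag{2}$$

*Then any $n$-query attack on an $\epsilon$-mDP learner, seeded or not, reconstructs $X\sim\mu$ within $\beta$ with probability at most $(2n\epsilon^2/\lambda+\ln2)/a$.*

*Proof.* For an output $h$, put $g=p_X(h)$. By (2), $\mathbb Eg^2\le(\mathbb Eg)^2/(1-\epsilon^2/\lambda)$. Jensen's inequality gives

$$\mathbb E\Big[g\ln\frac g{\mathbb Eg}\Big]\le\mathbb Eg\cdot\ln\frac{\mathbb Eg^2}{(\mathbb Eg)^2}\le\frac{2\epsilon^2}\lambda\,\mathbb Eg.$$

Integrating over $h\sim P_{z_0}$ yields $I(X;h)\le2\epsilon^2/\lambda$. The seed is independent of $X$, and the outputs are independent given $X$ and the seed. Therefore $I(X;\hat z)\le2n\epsilon^2/\lambda$.

Under the product of the laws of $X$ and $\hat z$, success has probability at most $e^{-a}$. If its actual probability is $s$, data processing gives $I(X;\hat z)\ge sa-\ln2$. ∎

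The next construction is due to Călinescu, Karloff and Rabani (2001). Gupta, Krauthgamer and Lee (2003) applied it to doubling spaces.

**Lemma 14 (Padded Partitions).** *Let $\mathcal Z$ have doubling dimension at most $d$, let $0<\delta\le r/4$, and let $\mathcal N$ be an $(r/4)$-net. There is a random map $\chi:\mathcal Z\to\mathcal N$ with $\rho(y,\chi(y))\le r/2$ for all $y$, such that for every $z$,*

$$\mathbb P[\chi\text{ is not constant on }B(z,\delta)]\le53\,d\,\delta/r.$$

*Proof.* Draw $\theta$ uniformly from $\{r/4+i\delta:i=0,\dots,\lfloor r/(4\delta)\rfloor\}$. Give the net points independent uniform priorities in $[0,1]$. Let $\chi(y)$ be the net point of highest priority in $B(y,\theta)$.

List the net points of $B(z,r)$ as $c_1,c_2,\dots$ by increasing distance from $z$. By (1) there are at most $16^{2d}$ of them. Let $c_k$ have the highest priority in $B(z,\theta+\delta)$. If $\rho(z,c_k)\le\theta-\delta$, then $\chi=c_k$ throughout $B(z,\delta)$.

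Otherwise $\theta\in[\rho(z,c_k)-\delta,\rho(z,c_k)+\delta)$, and $c_k$ outranks $c_1,\dots,c_{k-1}$. For fixed $k$ these events are independent, with probabilities at most $8\delta/r$ and $1/k$. Summing over $k$ gives at most $(8\delta/r)(1+2d\ln16)\le53d\delta/r$. ∎

**Lemma 15 (Finite Sets of Targets Suffice).** *Fix an mDP learner, numbers $n$ and $r$, and a set $\mathcal N$ with finitely many points in each ball. Suppose that for every finite $\mathcal Z_0\subseteq\mathcal Z$, some $n$-query attack with outputs in $\mathcal N$ has error at most $r$ with probability at least $0.9$ for each target in $\mathcal Z_0$. Then one attack does so for all targets.*

*Proof.* Describe an attack by its output probabilities $\alpha_c\in L^\infty(P_{z_0}^n)$ for $c\in\mathcal N$. We require $\alpha_c\ge0$ and $\sum_c\alpha_c\le1$, with any remaining mass assigned arbitrarily. These families form a compact set in the product of the weak-* topologies.

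The success probability at $z$ is at least $\sum_{c\in\mathcal N\cap B(z,r)}\int\alpha_c\,dP_z^n$. This finite sum is continuous because $P_z^n\ll P_{z_0}^n$. The closed sets on which these sums are at least $0.9$ have the finite intersection property, so they have a common point. ∎

## Appendix B. Analysis of the Cubic Law

### B.1 Reconstruction Lower Bound: Proof of Theorem 6

Let $r_m\ge\sqrt{m/(2\pi e)}$ be the radius of the Euclidean ball of volume one. The statement is invariant under rescaling with $\epsilon\beta$ fixed, so we may assume $\beta=r_m/e$.

The Minkowski–Hlawka theorem (Cassels, 1959, Chapter VI) states that, for $m\ge2$, every bounded Jordan measurable set of volume less than one misses all nonzero points of some lattice of covolume one. Apply it to the centered ball of radius $r_m/2$, and call the resulting lattice $\Lambda^*$. Let $\Lambda$ be its dual. Give $\mathcal Z=\mathbb R^m/\Lambda$ the quotient metric and the uniform prior $\mu$.

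A packing of a ball in $\mathcal Z$ lifts to a packing of a Euclidean ball of the same radius. By comparing volumes, the doubling dimension is at most $m\ln5$. The torus has volume one, so each ball of radius $\beta$ has mass at most $e^{-m}$.

The eigenvalues of the Laplacian are $4\pi^2\|\xi\|_2^2$ for $\xi\in\Lambda^*$. Thus $\operatorname{Var}_\mu g\le\lambda^{-1}\mathbb E_\mu\|\nabla g\|_2^2$ for Lipschitz $g$, where $\lambda=\pi^2r_m^2$. If $f$ is $\epsilon$-Lipschitz, then $\|\nabla e^f\|_2\le\epsilon e^f$ almost everywhere, which proves (2). Moreover,

$$\lambda\beta^2=\frac{\pi^2r_m^4}{e^2}\ge\frac{m^2}{4e^4}\ge\frac{m^2}{219}.$$

In particular, $\epsilon\beta\le m/21$ implies $\epsilon^2\le\lambda/2$. By Lemma 13, success probability $0.9$ requires $2n\epsilon^2/\lambda\ge0.9m-\ln2\ge m/2$. Hence $n\ge m^3/(876\,\epsilon^2\beta^2)$. ∎

### B.2 Reconstruction Upper Bound: Proof of Theorem 7

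**Coarse Location.** Put $s=40d/\epsilon$. Release a point $c$ of an $s$-net with probability proportional to $e^{-\epsilon\rho(z,c)/4}$. The normalizer is finite by (1), and this exponential mechanism (McSherry and Talwar, 2007) is $(\epsilon/2)$-mDP. The normalizer is also at least $e^{-10d}$. Summing over the shells $ks<\rho(z,c)\le(k+1)s$ gives

$$\mathbb P[\rho(z,c)>80d/\epsilon]\le\sum_{k\ge2}\big(16(k+1)^2e^{-10(k-1)}\big)^d\le0.01.\tag{3}$$

This settles the case $\epsilon\beta\ge80d$.

**The Learner.** Suppose now that $\epsilon\beta<80d$. Put $r_j=2^j\beta$, and let $T\ge1$ be the least integer with $r_T\ge80d/\epsilon$. For $0\le j<T$, set

$$\delta_j=\frac{2^{-j/4}r_j}{10^4d},\qquad\gamma_j=\frac{\epsilon\delta_j}8\le\frac12.$$

Fix probabilities $q_j\ge2^{-j-1}$ on these scales. Each query is answered as follows.

1. Draw a scale $j$ from $q$. Draw a map $\chi$ from Lemma 14 with parameters $r_j,\delta_j$, and independent uniform signs $\sigma(c)$ on its net.
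2. Form the signed distance to the other cells, as in Rao (1999):
$$f(z)=\sigma(\chi(z))\min\Big\{1,\ \delta_j^{-1}\inf_{y:\chi(y)\ne\chi(z)}\rho(z,y)\Big\}.$$
3. Draw $b\in\{\pm1\}$ with mean $\gamma_jf(z)$. Release $(j,\chi,\sigma,b)$ and an independent coarse location.

In the seeded game, one map $\chi_j$ for each scale is drawn as the seed and reused. The signs are fresh in every query.

**Privacy.** The function $f$ is $(1/\delta_j)$-Lipschitz on each cell of $\chi$. If $z,z'$ lie in different cells, both $|f(z)|$ and $|f(z')|$ are at most $\rho(z,z')/\delta_j$. So $f$ is $(2/\delta_j)$-Lipschitz.

Since $\gamma_j\le1/2$, the function $\ln(1+b\gamma_jf(z))$ has Lipschitz constant at most $4\gamma_j/\delta_j=\epsilon/2$. The law of $(j,\chi,\sigma)$ does not depend on $z$. Together with the coarse location, the learner is therefore $\epsilon$-mDP.

**Reconstruction Adversary.** Fix a $\delta_j$-net $\mathcal F_j$ for each scale, and define

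$$V_j(y)=\sum_{i=1}^n\mathbf 1\{j_i=j\}\,b_i\,\sigma_i(\chi_i(y)),\qquad y\in\mathcal F_j,$$

where the subscript $i$ refers to the $i$th query. Let $\hat z_T$ be the first coarse location. For $j=T-1,\dots,0$, let $\hat z_j$ maximize $V_j$ over $\mathcal F_j\cap B(\hat z_{j+1},3r_j)$. Output $\hat z_0$.

**Analysis.** Fix the target $z$. In the seeded game, condition on a seed for which every $\chi_j$ is constant on $B(z,\delta_j)$. By Lemma 14, the other seeds have probability at most $53\cdot10^{-4}\sum_j2^{-j/4}<0.04$.

In either game, the summands of $V_j(y)$ are i.i.d., lie in $[-1,1]$, and have second moment $q_j$. Their mean is

$$q_j\gamma_j\,\mathbb E\big[\mathbf 1\{\chi(y)=\chi(z)\}\,|f(z)|\big],$$

with the expectation taken at scale $j$. This is zero if $\rho(y,z)>r_j$. It is at least $q_j\gamma_j/2$ if $\rho(y,z)\le\delta_j$. By Bernstein's inequality,

$$\mathbb P\Big[|V_j(y)-\mathbb EV_j(y)|>\frac{nq_j\gamma_j}5\Big]\le2e^{-nq_j\gamma_j^2/60}\le2\exp\Big(-c\,2^{j/2}\,\frac{n\epsilon^2\beta^2}{d^2}\Big).\tag{4}$$

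Take a union bound over all $j$ and all $y\in\mathcal F_j\cap B(z,5r_j)$. By (1), scale $j$ has $\exp(O(d(j+\ln d)))$ such points. In the seeded game $V_j(y)$ depends on $y$ only through $\chi_j(y)$, so there are at most $88^{2d}$ distinct statistics. For the respective values of $n$ in the theorem, with $C$ large, the deviations in (4) have total probability at most $0.01$.

Assume that none occurs and that $\rho(z,\hat z_{j+1})\le r_{j+1}$. The search set at scale $j$ is contained in $B(z,5r_j)$ and includes a point within $\delta_j$ of $z$. That point scores at least $0.3nq_j\gamma_j$. Points of the search set farther than $r_j$ from $z$ score at most $0.2nq_j\gamma_j$. Hence $\rho(z,\hat z_j)\le r_j$.

By (3) and induction, $\rho(z,\hat z_0)\le\beta$ with probability at least $0.94$. ∎

### B.3 Unbounded Graphs: Proof of Theorem 8

There are $\lambda_0>0$ and connected cubic graphs $G_k$, with $|G_k|\to\infty$, such that

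$$\operatorname{Var}g\le\frac1{2\lambda_0}\,\mathbb E\,(g(x)-g(y))^2$$

for all $g$. Here the variance is under the uniform measure and $xy$ is a uniform edge (Hoory et al., 2006). Form $\mathcal Z$ by joining each $G_k$ to $G_{k+1}$ with one edge, using distinct endpoints.

Since $(e^s-e^t)^2\le(s-t)^2(e^{2s}+e^{2t})/2$, the uniform prior on $G_k$ satisfies (2) with $\lambda=2\lambda_0$. A ball of radius $\beta$ has at most $5^\beta$ vertices. For $\epsilon\le\epsilon_0:=\sqrt{\lambda_0}$ and large $k$, Lemma 13 bounds the success probability under this prior by $(n+1)/(\ln|G_k|-\beta\ln5)$. For fixed $n$ and $\beta$, this tends to zero.

For $\epsilon\ge8$, release a vertex $c$ with probability proportional to $e^{-\epsilon\rho(z,c)/2}$. This learner is $\epsilon$-mDP, and $\mathbb P[c\ne z]\le\sum_{k\ge1}(4e^{-4})^k<0.1$. ∎

## Appendix C. Analysis of Lineups: Proof of Theorem 9

Singletons contribute nothing to the ratios defining $\Phi$ and $\kappa$, so we disregard them.

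**Lower Bound.** Suppose that $n$ queries to $\mathcal M$ resolve every lineup. The binary entropy of $0.1$ is less than $0.33$ nats, so Fano's inequality gives

$$nI_S(\mathcal M)\ge0.9\ln|S|-0.33\ge0.4\ln|S|.$$

Averaging over any $Q$ proves $n\ge0.4\Phi$.

**Upper Bound.** Consider the vectors $(I_S(\mathcal M)/\ln|S|)_S$ as $\mathcal M$ ranges over $\epsilon$-mDP learners. They form a convex set, because a learner may choose between two others at random and announce its choice. Apply Lemma 11 with $Q(S)\propto q_S/\ln|S|$. It gives a learner with

$$I_S(\mathcal M)\ge\frac{\ln|S|}{2\Phi}\quad\text{for every lineup }S.\tag{5}$$

Let $X\sim\mu$, where $\mu$ is any prior on a lineup. Order the points by decreasing probability. Let $R$ be the rank of $X$, and let $S_k$ consist of the first $k$ points. Then $\mu$ is a mixture of the uniform laws on the sets $S_k$, with some weights $w_k$. Mutual information is concave in the prior, and $R\le k$ on $S_k$. So (5) implies

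$$I(X;h)\ge\frac1{2\Phi}\sum_kw_k\ln k\ge\frac{\mathbb E\ln R}{2\Phi}.$$

Comparing $\mu$ with the probabilities $6/(\pi^2k^2)$ also gives $H(X)\le2\,\mathbb E\ln R+1/2$.

Apply both inequalities to the posterior after $t$ queries. Write $H_t=H(X\mid h_1,\dots,h_t)$, and let $R_t$ be the posterior rank of $X$. Then

$$H_t-H_{t+1}\ge\frac{\mathbb E\ln R_t}{2\Phi}\ge\frac{H_t-1/2}{4\Phi}.$$

Note that $\Phi\ge1$. After $\lceil4\Phi\ln(2\ln|\mathcal Z|)\rceil$ queries we have $H_t\le1$. Within another $\lceil30\Phi\rceil$ queries there is a time at which $\mathbb E\ln R_t\le1/15$. At that time, the posterior mode is wrong with probability at most $1/(15\ln2)<0.097$.

This holds for every prior on the lineup. Lemma 11, applied to the convex set of success-probability vectors of attacks, gives one attack that succeeds with probability at least $0.9$ on each of its points.

**High Privacy, Lower Bound.** Suppose $\epsilon\operatorname{diam}(\mathcal Z)\le1$. The densities in Lemma 12 lie in $[1/e,e]$ and are $e\epsilon$-Lipschitz in $z$. Bounding relative entropy by $\chi^2$-divergence gives

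$$I_S(\mathcal M)\le e\int\operatorname{Var}_S\big(p_\cdot(h)\big)\,dP_{z_0}(h).$$

Averaging over $Q$ shows that $\Phi\ge\kappa/(e^3\epsilon^2)$.

**High Privacy, Upper Bound.** Apply Lemma 11 to the convex hull of the vectors $(\operatorname{Var}_Sf/\ln|S|)_S$. We obtain a finitely supported random 1-Lipschitz function $f$, normalized by $f(z_0)=0$, such that $\mathbb E_f\operatorname{Var}_Sf\ge\ln|S|/(2\kappa)$ for every lineup.

The learner releases $f$ and a sign with mean $\epsilon f(z)/2\in[-1/2,1/2]$. This is $\epsilon$-mDP. Put $\Delta(z,y)^2=\mathbb E_f(f(z)-f(y))^2$. For two laws at total variation distance $\tau$, the Hellinger affinity is at most $1-\tau^2/2$. Applying this given $f$, the affinity of $P_z$ and $P_y$ is at most $\exp(-\epsilon^2\Delta(z,y)^2/32)$.

Order a lineup containing the target as $z_1=z,z_2,\dots$ by increasing $\Delta(z,\cdot)$. Its first $k$ points form a lineup $S_k$, so

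$$\Delta(z,z_k)^2\ge\mathbb E_f\operatorname{Var}_{S_k}f\ge\frac{\ln k}{2\kappa}.$$

The probability that $z_k$ has likelihood at least that of $z$ is at most the $n$th power of their affinity. For $n=\lceil256\kappa/\epsilon^2\rceil$, maximum likelihood therefore errs with probability at most $\sum_{k\ge2}k^{-4}<0.1$. Finally, $\kappa\ge4\ln2/\operatorname{diam}(\mathcal Z)^2\ge\epsilon^2$, so rounding affects only the constant. ∎

## Appendix D. Analysis of Binary Attributes: Proof of Theorem 10

For the first inequality, reconstruct the target and answer $+$ exactly when $\rho(\hat z,S_+)\le\beta$.

For the second, assume $n^{\rm bit}(\mathcal M,\beta)<\infty$, and call a batch of this many queries a *block*. Our attack will output a point of a fixed $\beta$-net $\mathcal N$. By Lemma 15 we may restrict the targets to a finite set $\mathcal Z_0$.

For each pair $S_+,S_-\subseteq\mathcal Z_0$ at distance greater than $\beta$, fix a test $\phi$ with values in $[-1,1]$ such that, for a block $Y$,

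$$\pm\,\mathbb E_z\phi(Y)\ge0.8\qquad(z\in S_\pm).\tag{6}$$

If one set is empty, use a constant test.

Let $J$ be the least positive integer with $2^J\ge\ln2+2d\ln(8J+12)$. Then $J=O(\ln d)$. Put $R=(J+1)\beta$. By (1), we can greedily color $\mathcal N$ with $N\le(8J+12)^{2d}$ colors so that distinct points of the same color are more than $2R+\beta$ apart. In particular, $\ln(2N)\le2^J$.

For $0\le j\le J$, let $A_j(z)$ be the set of colors appearing in $B(z,(j+1)\beta)$. These sets are nonempty and increase with $j$. Also,

$$\rho(z,z')\le\beta\quad\Longrightarrow\quad A_j(z)\subseteq A_{j+1}(z')\qquad(j<J).\tag{7}$$

### D.1 From Tests to Weights

**Lemma 16.** *Let $\nu$ assign positive weights of total mass at most one to the colors. For all integers $0\le j<J$ and $L\ge1$ there is a function $g(y,u)\in[-1,1]$ of a block $y$ and a color $u$ such that:*

1. *$\sum_u\nu(u)g(y,u)^2\le1/L$ for every $y$;*
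2. *$\mathbb E_zg(Y,u)\ge0.8-1.8(L-1)\,\nu(A_{j+1}(z))$ for every $z\in\mathcal Z_0$ and every $u\in A_j(z)$.*

*Proof.* Draw $U_1,\dots,U_L$ independently from $\nu$. Any missing mass goes to a dummy color that lies in no set $A_j(z)$. Draw independent uniform signs $\sigma_1,\dots,\sigma_L$.

For each sign $s$, let $S_s$ consist of the $z\in\mathcal Z_0$ for which some $U_i$ of sign $s$ lies in $A_j(z)$ and no $U_i$ of sign $-s$ lies in $A_{j+1}(z)$. By (7), $S_+$ and $S_-$ are more than $\beta$ apart. Let $\phi$ be their test, and define

$$g(y,u)=\mathbb E[\sigma_1\phi(y)\mid U_1=u].$$

By symmetry, the index $1$ can be replaced by any other.

Fix $y$, and put $G=\sum_i\sigma_ig(y,U_i)$. Then

$$\mathbb EG^2=L\,\mathbb E\,g(y,U_1)^2=\mathbb E[G\phi(y)]\le(\mathbb EG^2)^{1/2}.$$

Thus $\mathbb EG^2\le1$, which proves the first claim.

For the second, condition on $U_1=u\in A_j(z)$. Except with probability at most $(L-1)\nu(A_{j+1}(z))$, no other $U_i$ lies in $A_{j+1}(z)$. In that case $z\in S_{\sigma_1}$, and (6) gives $\sigma_1\mathbb E_z\phi(Y)\ge0.8$. In the exceptional case this quantity is at least $-1$. ∎

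### D.2 Finding a Nearby Color

Set

$$k=40J,\qquad w=\frac1{2kJ(J+1)},\qquad\Gamma=\ln\frac{250}w,\qquad L_\ell=\Big\lceil\frac{e^{2^\ell}}{10}\Big\rceil.$$

Start with $\nu(u)=1/(2N)$. In each of $k$ rounds, let $g_{j,\ell}$ be the function of Lemma 16 for the current $\nu$ and the parameters $j,L_\ell$. Draw a fresh block $Y$ and update

$$\nu'(u)=\nu(u)\Big(1+w\sum_{j=0}^{J-1}\sum_{\ell=0}^JL_\ell\,g_{j,\ell}(Y,u)^2\Big).$$

The weights never decrease. By the first claim of Lemma 16, a round adds mass at most $1/(2k)$, so the total stays at most one.

Fix the target $z$, and write

$$a_j=\ln\frac1{\nu(A_j(z))},\qquad\Psi=\min_{0\le j\le J}2^ja_j.$$

These quantities never increase, and $0\le a_J\le\dots\le a_0\le2^J$. Call the process *finished* once $a_J\le8\Gamma$.

**Claim.** *If the process is not finished, the next round gives $\Psi'\le\frac78\Psi$ with conditional probability at least $1/2$.*

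*Proof.* Since $a_J>1$, we have $2^Ja_J>a_0$. The minimum defining $\Psi$ is thus attained at some $j<J$, and minimality gives $a_{j+1}\ge a_j/2$.

Choose $\ell\in\{0,\dots,J\}$ with $2^\ell\le a_{j+1}<2^{\ell+1}$. Then $(L_\ell-1)\nu(A_{j+1}(z))\le0.1$. Let $\bar g$ be the $\nu$-weighted average of $g_{j,\ell}(Y,u)$ over $u\in A_j(z)$. Lemma 16 gives $\mathbb E_z\bar g\ge0.62$. As $\bar g\le1$, we have $\bar g\ge0.2$ with probability at least $1/2$.

On that event, Jensen's inequality gives

$$\nu'(A_j(z))\ge wL_\ell\,\bar g^2\,\nu(A_j(z))\ge e^{2^\ell-\Gamma}\,\nu(A_j(z)).$$

Since $2^\ell\ge a_j/4$ and $\Gamma\le a_j/8$, it follows that $a_j'\le\frac78a_j$. Hence $\Psi'\le2^ja_j'\le\frac78\Psi$. ∎

After $6J$ such reductions, $\Psi\le2^J(7/8)^{6J}<1$, so the process is finished. The probability of not finishing is therefore at most $\mathbb P[\operatorname{Bin}(40J,1/2)<6J]\le e^{-9J}<0.01$.

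Now sample $\lceil5e^{8\Gamma}\rceil$ colors from the normalized final weights. If the process is finished, some sampled color lies in $A_J(z)$, except with probability at most $e^{-5}<0.01$.

### D.3 From a Color to a Reconstruction

Fix a color $u$, and give its net points independent uniform signs $\sigma_c$. Let $S_\pm$ be the targets in $\mathcal Z_0$ lying within $R$ of such a point of sign $\pm$. By the choice of coloring, these sets are more than $\beta$ apart. Let $\phi$ be their test, and put $v(y,c)=\mathbb E[\sigma_c\phi(y)]$.

By Bessel's inequality, $\sum_cv(y,c)^2\le1$, where the sum is over points of color $u$. So at most four of them satisfy $v(y,c)\ge1/2$. If $\rho(z,c)\le R$, then (6) gives $\mathbb E_zv(Y,c)\ge0.8$, and hence $\mathbb P_z[v(Y,c)\ge1/2]\ge0.6$.

Draw six fresh blocks. For every sampled color and each of these blocks $Y$, list the points with $v(Y,c)\ge1/2$. The list has at most $24\lceil5e^{8\Gamma}\rceil$ entries. If a sampled color lies in $A_J(z)$, the list contains a point within $R$ of $z$, except with probability at most $0.4^6<0.01$.

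Finally, draw $O(\Gamma)$ fresh blocks. For each listed point $c$, average over these blocks the test (6) for

$$S_+=\mathcal Z_0\cap B(c,R),\qquad S_-=\mathcal Z_0\setminus B(c,R+\beta).$$

Accept $c$ if the average is positive. By Hoeffding's inequality and a union bound, with probability at least $0.99$ every listed point within $R$ of $z$ is accepted and every listed point beyond $R+\beta$ is rejected. Output any accepted point, or a fixed net point if there is none.

The attack uses $40J+6+O(\Gamma)=O(\ln d)$ blocks. With probability at least $0.96$, its error is at most $(J+2)\beta=O(\beta\ln d)$. Neither bound depends on $\mathcal Z_0$, so Lemma 15 completes the proof. ∎

## Appendix E. Related Literature

Balle et al. (2022) and Guo et al. (2022) analyze informed reconstruction from one release. Cairney-Leeming et al. (2026) locate a transition when the zero-concentrated privacy budget is comparable to the dimension of the data. Zhang et al. (2026) give local, mechanism-specific limits for repeated Gaussian aggregates. Moran and Nesterova (2025) work in general metric spaces, with approximate distance queries in place of a private learner. None of these works determines the complexity studied here.

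The tools behind Theorems 6–8 come from metric embedding theory. Flat tori and expanders are the obstructions of Khot and Naor (2006) and Linial et al. (1995). Applying a Poincaré inequality to control Lipschitz functions goes back to Gromov and Milman (1983). Our contribution is to turn these obstructions into query lower bounds and to match them with a learner and a decoder. The duality in Theorem 9 is similar in spirit to the characterization of locally private linear queries by Edmonds et al. (2020).

The closest predecessor of Theorem 10 that we know is Donoho and Liu (1991), who estimate a real-valued functional by composite binary tests. Le Cam (1973) and Birgé (1983) combine tests into estimators in metric spaces, through a union bound that pays for the entropy itself. Theorem 10 pays only for its logarithm, by testing unions of many balls. The averaging over random predicates is reminiscent of Goldreich and Levin (1989), and the choice of radius resembles the region growing of Seymour (1995). Levi and Dagan (2026) reduce reconstruction to membership inference in a different model, where the adversary designs the data distribution.
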